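# Linear Bandits with Delayed Conversions: The Minimax Regret for Every Delay Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear contextual bandits with delayed conversions. A success is reported after a random delay and a failure is never reported, so the learner cannot tell a late success from a failure. Vernade et al. (2020) introduced this model and left a polynomial gap in the dependence on the delay. We determine its minimax regret, up to logarithmic factors, for every delay distribution function $F$. With dimension $d$, horizon $T$ and a parameter in the unit ball, the minimax regret is

$$\tilde\Theta\Big(\max_{m\le T}\ \min\big\{\sqrt{mT},\ m\sqrt d,\ d\sqrt{m/F(m)}\big\}\Big).$$

One polynomial-time algorithm attains this rate without knowing $F$. The lower bound holds even if failures are reported and all delays are announced in advance, so the same formula settles the usual delayed-reward model. In particular, geometric delays cost only logarithmic factors even when their mean is as large as $T$. Our analysis treats each past round as a probabilistically triggered arm and builds variance-adaptive confidence sets from the conversions actually observed.

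## 1 Introduction

**Table 1.** Results for changing action sets and $\|\theta^*\|_2\le1$, without logarithmic factors. Here $D$ is the delay and $F(m)=\Pr[D\le m]$.

| | Failures reported? | Requirement on the delay | Regret |
|---|---|---|---|
| Vernade et al. (2020) | no | a window $m$ is given | $(d\sqrt T+dm)/F(m)$ |
| Vernade et al. (2020), lower bound | no | delays above $m$ are censored | $\min\{T,\sqrt{dT/F(m)}\}$ |
| Howson et al. (2023) | yes | sub-exponential | $d\sqrt T+d^{3/2}\,\mathbb E[D]$ |
| **Main Result 1** (Theorem 1) | no | none, $F$ unknown | $\max_{m\le T}\min\{\sqrt{mT},\,m\sqrt d,\,d\sqrt{m/F(m)}\}$ |
| **Main Result 2** (Theorem 2), lower bound | yes | none, $F$ known | the same expression |

In online advertising and recommendation, the reward is often a purchase that takes place days after the decision that caused it (Chapelle, 2014). Users who do not buy send no signal. At any moment, the learner's record therefore mixes true failures with successes that have yet to arrive.

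Vernade et al. (2020) formalized this problem for linear contextual bandits. Their algorithm fixes a window $m$ and discards conversions that take longer. Its regret grows as $1/F(m)$, while their lower bound grows as $1/\sqrt{F(m)}$, and they left this gap open.

Correcting the exponent is not enough, because a guarantee tied to one window can be far from optimal. For geometric delays of mean $T$, every bound of the form $\sqrt{T/F(m)}+m$ is at least $T^{2/3}$. We show that the true rate in this case is $d\sqrt T$.

Our starting point is the work of Liu et al. (2023) on contextual combinatorial bandits with probabilistically triggered arms. They remove the inverse of the smallest triggering probability from the regret using two tools. *Triggering probability equivalence* (TPE) exchanges a sum weighted by unknown triggering probabilities for a sum over events that occurred. Weighted regression exploits the small variance of a rare Bernoulli outcome.

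Their paper does not consider delays, but a delay can be read as a trigger. At time $t$, round $s$ has been triggered with probability $F(t-s)$. The new difficulties are that this probability changes with the age of the round, and that the trigger itself is not observed.

**Contributions.** Table 1 summarizes our results.

First, we construct confidence sets that use data of all ages without knowing $F$. Recent rounds are noisy because few of their conversions have arrived. We charge that noise only to the information those rounds add, rather than to the full dimension. By TPE, the radius can be computed from observed conversions.

Second, we give an algorithm whose regret has the optimal dependence on $d$, $T$, $F$ and the norm bound on $\theta^*$ (Main Result 1). For $\|\theta^*\|_2\le1$, its regret is at most $\tilde O(d\sqrt{T/F(m)}+m\sqrt d)$ for all windows $m$ simultaneously. This closes the gap of Vernade et al. It also replaces the additive term $d^{3/2}\mathbb E[D]$ by $\sqrt d$ times the median delay.

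Third, we prove a matching lower bound for each fixed $F$ (Main Result 2). It follows that hiding the failures, the delays and the delay distribution changes the minimax regret by logarithmic factors only.

**Related Work.** For finitely many arms, Vernade et al. (2017) study delayed conversions with known $F$ and weight each past round by its age. Manegueu et al. (2020) allow arm-dependent delays under a tail assumption. When all rewards are eventually reported, Joulani et al. (2013) and Lancewicki et al. (2021) give bounds in terms of the mean and a quantile of the delay, respectively.

For changing linear action sets with reported rewards, see Zhou et al. (2019) and Howson et al. (2023). Both also cover generalized linear rewards, which we do not. Yang et al. (2023) obtain quantile-based bounds through a reduction to batched learning. For a fixed action set the additive penalty can be dimension-free (Vakili et al., 2023), and our lower bound shows that this fails for changing sets. Guinet et al. (2022) study observed censoring. We know of no earlier matching bounds for general $F$ in either the silent or the reported linear model.

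Several of our ingredients have precedents:

- The weighted regression of Liu et al. builds on Lattimore et al. (2015).
- Layered elimination is due to Auer (2002) and Chu et al. (2011). Zhao et al. (2023) combine it with leverage-controlling weights and a variance-dependent self-normalized bound, close to the one we use.
- Our concentration proof follows Pinelis (1994).
- Interleaving copies of a learner to absorb a delay is due to Weinberger and Ordentlich (2002).
- Our ratio estimates are the chain-ladder factors of actuarial science (Mack, 1993).
- Li et al. (2019) eliminate items using an estimate of an unknown multiple of $\theta^*$.

## 2 Problem Setting

We write $\|x\|$ for the Euclidean norm and $\|x\|_V=\sqrt{x^\top Vx}$. The environment fixes $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le B$, where $B\ge1$. It also fixes a distribution on $\{1,2,\dots\}\cup\{\infty\}$ with distribution function $F$.

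In round $t\in[T]$ the learner receives a finite set $\mathcal A_t$ of vectors with $\|a\|\le1$ and $\langle\theta^*,a\rangle\in[0,1]$. This set may depend on the past. The learner plays $A_t\in\mathcal A_t$. The environment draws a reward $X_t\in[0,1]$ with conditional mean $\mu_t=\langle\theta^*,A_t\rangle$, and an independent delay $D_t\sim F$. Define

$$Y_s(m)=X_s\,\mathbb I\{D_s\le m\}.$$

Before acting in round $t$, the learner sees $Y_s(m)$ for all $s<t$ and $m\le t-s$. It receives no other feedback. With $a_t^*$ a best action in $\mathcal A_t$, the regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\langle\theta^*,a_t^*-A_t\rangle .$$

The learner knows $d$, $T$ and some $\bar B\ge B$. The bound $\bar B$ enters only through logarithms.

**Remark 1 (Reported rewards).** In the usual delayed model, $X_s$ is reported at time $s+D_s$ even when it is zero. A learner in that model can compute our feedback, so our upper bound applies to it.

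**Remark 2 (Hidden triggers).** In Liu et al. (2023) the triggered set is revealed. Here only the product of the trigger and the outcome is seen. Consequently $\theta^*$ can be identified only up to scale.

### 2.1 Key Quantities and Conditions

Let $\mathcal F_{s-1}$ contain all action sets, actions, rewards and delays of rounds before $s$, whether observed or not, together with $\mathcal A_s$ and $A_s$. The upper bound uses independence of the delays only through the following consequence.

**Condition 1 (Proportional triggering).** For all $s$ and $m$, $\ \mathbb E[Y_s(m)\mid\mathcal F_{s-1}]=F(m)\mu_s$.

Since $Y_s(m)\in[0,1]$, its conditional variance is also at most $F(m)\mu_s$.

Put $T_m=\min\{T,dm\}$ and use the convention $1/0=\infty$. The rate that we will establish is

$$\mathcal R=\max_{m\in[T]}\ \min\Big\{T_m,\ \ B\sqrt{mT_m},\ \ d\sqrt{m/F(m)}\Big\}.\tag{1}$$

For $B=1$ this is the expression in the abstract. To interpret it, suppose the environment introduces new directions every $m$ rounds. The first term is how long it can keep doing so. The second is the limit imposed by the norm of $\theta^*$. The third reflects that at most $mF(m)$ rewards arrive on average while they are still useful.

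Taking $m=T$ shows that $\mathcal R\ge\min\{T,d\sqrt T\}$. If $T<2d$, every algorithm thus has regret at most $2\mathcal R$. For the upper bound we assume $T\ge2d$, which gives $\mathcal R\ge d$.

## 3 Variance-Adaptive Confidence Sets under an Unknown Delay Distribution

Fix a failure probability $\delta\in(0,1)$ and set

$$\iota=\log(6\bar B^2T^5/\delta),\qquad\lambda=1/(\bar B^2T),\qquad J=\lceil\log_2d\rceil .$$

A *level* is a number $n\in\{1,2,4,\dots,\bar n\}$, where $\bar n$ is the largest power of two with $2^J\bar n\le T$. Both $J+1$ and the number of levels are at most $\iota$. Everything in this section is defined separately for each level, and we suppress $n$ in the notation.

**Weights.** Let $V_s=\lambda I$ for $s\le0$. For $s\ge1$, put

$$w_s=\min\Big\{1,\frac1{n\|A_s\|^2_{V_{s-1}^{-1}}}\Big\},\qquad V_s=V_{s-1}+w_sA_sA_s^\top,\qquad\kappa_s=w_s\|A_s\|^2_{V_{s-1}^{-1}}\le\frac1n.$$

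The weights ensure that any $m$ rounds have total leverage $\sum_s\kappa_s$ at most $m/n$.

**Lemma 1.** We have $\sum_{s\le T}\kappa_s\le2d\iota$, and $V_{t-1}\preceq eV_{t-n}$ for all $t$.

**Age bands.** For $j=0,\dots,J$, let $m_j=2^jn$ and $F_j=F(m_j)$. Write $N=m_J$, so that $dn\le N<2dn$ and $N\le T$. At round $t$, group the past rounds by age:

$$I_j=\{s\ge1:m_j\le t-s<m_{j+1}\}\quad(j<J),\qquad I_J=\{s\ge1:t-s\ge N\}.$$

The learner can compute

$$b_j=\sum_{s\in I_j}w_sA_sY_s(m_j),\qquad q_j=\sum_{s\in I_j}\kappa_sY_s(m_j),\qquad c_j=\sum_{s\in I_J}Y_s(m_j).$$

The noise in $b_j$ is governed by the unknown sum $\sum_{s\in I_j}\kappa_sF_j\mu_s$, and $q_j$ is its TPE counterpart. The counts $c_0\le\dots\le c_J$ all use the oldest band, so $\hat r_j=c_J/c_j$ estimates $F_J/F_j$.

**Estimators.** Our target is $\vartheta=F_J\theta^*$. For each $i\in\{0,\dots,J\}$ we build an estimator from the rounds of age at least $m_i$. Call index $i$ *active* at round $t$ if $c_i\ge100\iota$. An active index stays active in later rounds.

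For an active index, let $U=V_{t-m_i}$ and define

$$\hat\vartheta_{t,i}=U^{-1}\sum_{j=i}^J\hat r_jb_j,\qquad
\beta_{t,i}=200\sum_{j=i}^J\hat r_j\Big(\sqrt{\iota q_j}+\frac\iota{\sqrt n}+\sqrt{\frac\iota{c_j}}\,\|b_j\|_{U^{-1}}\Big),\tag{2}$$

$$\mathcal C_{t,i}=\{x:\|x-\hat\vartheta_{t,i}\|_U\le\beta_{t,i}\}.$$

For an inactive index, let $\mathcal C_{t,i}=\mathbb R^d$ and set $\beta_{t,i}=0$ by convention.

**Lemma 2 (Coverage).** There is an event $\mathcal E$ of probability at least $1-\delta$ on which $\vartheta\in\mathcal C_{t,i}$ for all levels, indices and rounds.

The ratios $\hat r_j$ are accurate enough unless most of the expected reward was earned very recently. Let $S_t=\sum_{s\le t}\mu_s$, with $S_t=0$ for $t\le0$. Call round $t$ *regular* if $1+S_{t-1}\le2(1+S_{t-N})$.

**Lemma 3 (Width).** At most $\iota N$ rounds are irregular. On $\mathcal E$, the following hold for each regular round $t$.

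(a) If $i$ is active, then
$$\frac{\beta_{t,i}}{F_J\sqrt n}\le\frac{O(\iota^2)}n\max_{j\ge i}\Big(\sqrt{\frac{m_j}{F_j}}+\frac1{F_j}\Big).$$

(b) If $i$ is inactive, then $1+S_{t-1}\le456\iota/F_i$.

The three lemmas are proved in Appendix A. Throughout, $O(\cdot)$ hides only absolute constants.

## 4 Algorithm and Regret Analysis

An estimator with a large index $i$ avoids the noisiest data, but it is $m_i$ rounds out of date. To control this staleness, we follow its confidence sets by Euclidean projection:

$$x_{t,i}=\Pi_{\mathcal C_{t,i}}(x_{t-m_i,i}),\qquad x_{t,i}=0\ \text{ for }t\le0.\tag{3}$$

For $i\ge1$, a bound on the prediction error of $x_{s,i}$ becomes available $m_i$ rounds later:

$$g_{s,i}=\|x_{s+m_i,i}-x_{s,i}\|+2\beta_{s+m_i,i}/\sqrt n,\qquad 1\le s\le T-m_i .$$

The algorithm sets its tolerance from the past values of this bound. With $Q=\lceil2\iota N\rceil$, define

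$$\tau_{t,0}=4\beta_{t,0}/\sqrt n,\qquad
\tau_{t,i}=2\times\big(\text{the $Q$-th largest of }g_{1,i},\dots,g_{t-m_i,i}\big)\quad(i\ge1).\tag{4}$$

The latter is zero if there are fewer than $Q$ values.

**Algorithm 1: Age-Graded Elimination (AGE).** In each round $t$:

1. For every level and every index, compute (2), (3) and (4).
2. Set $\mathcal S=\mathcal A_t$.
3. For $n=1,2,4,\dots,\bar n$, using the quantities of level $n$:
   - If some $a\in\mathcal S$ has $\|a\|^2_{V_{t-1}^{-1}}>1/n$, play it and go to step 5. We say the round *stops* at level $n$.
   - Otherwise, for $i=0,\dots,J$, replace $\mathcal S$ by
   $$\Big\{a\in\mathcal S:\langle x_{t,i},a\rangle\ge\max_{a'\in\mathcal S}\langle x_{t,i},a'\rangle-2\tau_{t,i}\Big\}.$$
4. Play any action in $\mathcal S$.
5. Update $V_t$ at every level.

Each round requires polynomial-time linear algebra and at most $\iota^2$ projections onto ellipsoids. Estimates from different levels are never compared, so their different unknown scales do not matter.

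### 4.1 Upper Bound and Analysis

**Theorem 1.** For every delay distribution and every sequence of action sets, possibly chosen adaptively, AGE satisfies $\mathrm{Reg}(T)=O(\iota^6\,\mathcal R)$ with probability at least $1-\delta$.

**Discussion.** Taking $\delta=1/T$ gives expected regret $\tilde O(\mathcal R)$. Splitting the maximum in (1) at any window $m$ gives

$$\mathcal R\le d\sqrt{T/F(m)}+m\min\{d,B\sqrt d\}.\tag{5}$$

AGE therefore competes with the best window without being told what it is. Section 5 shows that $\mathcal R$ can be polynomially smaller than the right side of (5) for every $m$.

**Analysis.** We show that, for each level $n$, all but $\tilde O(dn)$ rounds have $\Delta_t=\tilde O(\mathcal R/(dn))$. Summing over the levels then gives the theorem.

The exceptional rounds are those that stop early, are irregular, or use a tolerance that turns out to be too small. On the other rounds, index $i$ certifies a gap of order

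$$\underbrace{\frac1n\max_{j\ge i}\sqrt{m_j/F_j}}_{\text{noise}}\ +\ \underbrace{\mathbb I\{i\ge1\}\,B\sqrt{m_i/(dn)}}_{\text{staleness}} .$$

The first term decreases with $i$ and the second increases. The definition of $\mathcal R$ guarantees an index at which both are $O(\mathcal R/(dn))$. Appendix B gives the proof.

### 4.2 Lower Bound and Analysis

**Theorem 2.** Let $d\ge2$, $T\ge1$, $B\ge1$, and let $F$ be any delay distribution. For every algorithm there is an instance with Bernoulli rewards and action sets fixed in advance on which $\mathbb E[\mathrm{Reg}(T)]\ge\mathcal R/56$. This holds even if the algorithm knows $F$, is told all delays in advance, and receives zero rewards as well as positive ones.

**Discussion.** Theorems 1 and 2 identify the minimax regret as $\tilde\Theta(\mathcal R)$ in both the silent and the reported model. If conversions later than $m\le T$ are lost, then $F(T)=F(m)$ and $\mathcal R\ge\min\{T,d\sqrt{T/F(m)}\}$. Together with (5), this shows that $1/\sqrt{F(m)}$ is the correct dependence in the question of Vernade et al.

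**Analysis.** We divide time into phases of length $m$ and give each phase a hypercube bandit on its own block of coordinates. A reward that arrives after its phase has ended is useless. See Appendix C.

## 5 Applications

Table 2 evaluates the rate for several delay distributions. Appendix D contains the calculations.

**Table 2.** Rates for $B=1$, without logarithmic factors and capped at $T$. The last column uses the best window.

| Delay distribution | Minimax regret | Bound of Vernade et al. (2020) |
|---|---|---|
| Immediate with probability $q$, otherwise lost | $d\sqrt{T/q}$ | $d\sqrt T/q$ |
| Constant $M\le T/d$ | $d\sqrt T+M\sqrt d$ | $d\sqrt T+Md$ |
| Geometric with mean $M$ | $d\sqrt{T+M}$ | $d\sqrt T+Md$ |
| Immediate with probability $q$, otherwise $M$, where $d^2/q\le M\le T$ | $d\sqrt{T+M/q}$ | $\min\{d\sqrt T/q,\ d\sqrt T+Md\}$ |

The second and third rows have the same mean delay but different rates, so the mean does not determine the cost of delay. The third row is the discrete analogue of the exponential delays used by Chapelle (2014).

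**Rare conversions.** Suppose all means lie in $[0,p]$. Condition 1 also holds for the pair $(\theta^*/p,\ pF)$. Hence AGE, run with $\bar B\ge B/p$, has regret

$$\tilde O\Big(\max_{m\le T}\min\big\{pT_m,\ B\sqrt{mT_m},\ d\sqrt{pm/F(m)}\big\}\Big).$$

For Bernoulli rewards the two pairs generate the same silent feedback. Theorem 2, applied with $B/p$ and $pF$, therefore shows that this rate is optimal in the silent model.

## 6 Conclusion

We determined the minimax regret of linear contextual bandits with delayed conversions for every delay distribution, and gave an efficient algorithm that adapts to it. The main step was to read delays as probabilistic triggers and to measure the noise of each age band through its observed conversions.

We have not optimized constants or logarithmic factors. The lower bound uses large action sets, so smaller rates may be possible with few actions per round. Delays that depend on the chosen action fall outside Condition 1.

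# Appendix

Appendix A proves the lemmas of Section 3. Appendices B and C prove Theorems 1 and 2. Appendix D verifies Table 2. Appendix E proves the concentration inequality used in Appendix A.

## A Proofs for the Confidence Sets (Section 3)

### A.1 Proof of Lemma 1

We have $\det V_s=(1+\kappa_s)\det V_{s-1}$ and $\kappa_s\le1$. Therefore

$$\sum_s\kappa_s\le2\log\frac{\det V_T}{\det V_0}\le2d\log\Big(1+\frac T{d\lambda}\Big)\le2d\iota .$$

Also $V_s\preceq(1+\kappa_s)V_{s-1}\preceq(1+1/n)V_{s-1}$. Applying this $n-1$ times gives the second claim. ∎

### A.2 The event $\mathcal E$

Fix a level $n$, a window $m\in[T]$ and an interval $I=[u,v]\subseteq[T]$. Put $\xi_s=Y_s(m)-F(m)\mu_s$ and

$$Z=\sum_{s\in I}w_sA_s\xi_s,\qquad q=\sum_{s\in I}\kappa_sY_s(m),\qquad c=\sum_{s\in I}Y_s(m).$$

Let $\bar q$ and $\bar c$ be the last two sums with $F(m)\mu_s$ in place of $Y_s(m)$. We claim that each of the following fails with probability at most $2Te^{-\iota}$:

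$$\|Z\|_{V_v^{-1}}\le5\sqrt{\iota\bar q}+\frac\iota{\sqrt n},\qquad|q-\bar q|\le5\sqrt{\frac{\iota\bar q}n}+\frac\iota n,\qquad|c-\bar c|\le5\sqrt{\iota\bar c}+\iota.\tag{6}$$

By Condition 1, $\xi_s$ is conditionally centered, satisfies $|\xi_s|\le1$, and has conditional variance at most $F(m)\mu_s$. The last two claims follow from Lemma 7 with increments $\kappa_s\xi_s$ and $\xi_s$.

For the first claim, let $Z_s$ be the partial sum up to $s$. Put $z_s=V_s^{-1/2}Z_s$ and $\zeta_s=V_{s-1}^{-1/2}w_sA_s\xi_s$. Since $V_s\succeq V_{s-1}$, we have $\|z_s\|\le\|z_{s-1}+\zeta_s\|$. Moreover $\|\zeta_s\|^2\le\kappa_s\xi_s^2\le1/n$. Lemma 7 applies with $\varrho=1/\sqrt n$ and $\sigma_s^2=\kappa_sF(m)\mu_s$.

Let $\mathcal E$ be the event that (6) holds for all $n$, $m$ and $I$. There are at most $T^4$ choices, so $\Pr[\mathcal E]\ge1-6T^5e^{-\iota}\ge1-\delta$. On $\mathcal E$, the AM–GM inequality gives

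$$\bar q\le2q+27\iota/n,\qquad q\le\tfrac32\bar q+14\iota/n,\qquad\bar c\le2c+27\iota,\qquad c\le\tfrac32\bar c+14\iota.\tag{7}$$

In particular,

$$c\ge100\iota\quad\Longrightarrow\quad c/2\le\bar c\le3c\ \ \text{ and }\ \ |c-\bar c|\le9\sqrt{\iota c}.\tag{8}$$

### A.3 Proof of Lemma 2

Work on $\mathcal E$. The claim is trivial for an inactive index, so let $i$ be active and $j\ge i$. Then $c_j\ge100\iota$ and $\bar c_j=F_jS_{t-N}$. By (8), $F_j>0$. Put $r_j=F_J/F_j=\bar c_J/\bar c_j$. Again by (8),

$$\frac{r_j}6\le\hat r_j\le6r_j,\qquad
|\hat r_j-r_j|\le\hat r_j\frac{c_j}{\bar c_j}\Big(\frac{|c_j-\bar c_j|}{c_j}+\frac{|c_J-\bar c_J|}{c_J}\Big)\le36\,\hat r_j\sqrt{\frac\iota{c_j}}.\tag{9}$$

Let $H_j=\sum_{s\in I_j}w_sA_sA_s^\top$. Then $b_j=F_jH_j\theta^*+Z_j$, where $Z_j$ is the noise sum of Appendix A.2 for the window $m_j$ and the interval $I_j$. The bands with $j\ge i$ partition $[1,t-m_i]$, so $U=\lambda I+\sum_{j\ge i}H_j$. It follows that

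$$U(\hat\vartheta_{t,i}-\vartheta)=\sum_{j\ge i}(\hat r_j-r_j)b_j+\sum_{j\ge i}r_jZ_j-\lambda\vartheta.\tag{10}$$

Since $U\succeq V_{t-m_j}$, (6) and (7) give

$$\|Z_j\|_{U^{-1}}\le8\sqrt{\iota q_j}+27\iota/\sqrt n.\tag{11}$$

Finally, $\|\lambda\vartheta\|_{U^{-1}}\le\sqrt\lambda B\le1/\sqrt n$. Take $U^{-1}$-norms in (10) and use (9), (11) and $\hat r_J=1$. This yields $\|\hat\vartheta_{t,i}-\vartheta\|_U\le\beta_{t,i}$. ∎

### A.4 Proof of Lemma 3

At an irregular round, $1+S_t>2(1+S_{t-N})$. The quantity $1+S_t$ is nondecreasing and lies in $[1,1+T]$. Each residue class modulo $N$ therefore contains at most $\log_2(1+T)\le\iota$ irregular rounds.

(a) For $j<J$ we have $\sum_{s\in I_j}\kappa_s\le m_j/n$. For $j=J$, Lemma 1 bounds this sum by $2d\iota\le2\iota m_J/n$. In both cases $\bar q_j\le2\iota F_jm_j/n$.

Put $\nu_j=\iota(\sqrt{F_jm_j}+1)/\sqrt n$. By (7) and (11), both $\sqrt{\iota q_j}+\iota/\sqrt n$ and $\|Z_j\|_{U^{-1}}$ are $O(\nu_j)$.

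Since $i$ is active, (8) gives $S_{t-N}\ge1$. Regularity then gives $S_{t-1}\le3S_{t-N}$. Because $H_j\preceq U$,

$$\|H_j\theta^*\|_{U^{-1}}^2\le\theta^{*\top}H_j\theta^*\le\sum_{s<t}\mu_s^2\le3S_{t-N}.$$

Using $c_j\ge F_jS_{t-N}/3$, $c_j\ge\iota$ and $m_j\ge n$, we obtain

$$\sqrt{\iota/c_j}\,\|b_j\|_{U^{-1}}\le3\sqrt{\iota F_j}+\|Z_j\|_{U^{-1}}=O(\nu_j).$$

By (2) and (9), $\beta_{t,i}=O(F_J)\sum_{j\ge i}\nu_j/F_j$. The sum has at most $\iota$ terms, which proves (a).

(b) By (7), $F_iS_{t-N}\le227\iota$. Regularity gives $1+S_{t-1}\le2(1+227\iota/F_i)\le456\iota/F_i$. ∎

## B Proof of Theorem 1

We work on $\mathcal E$ throughout, and the argument is pathwise. If index $i$ is inactive at round $t$, it was inactive at all earlier rounds, so $x_{t,i}=0$.

Since $\vartheta\in\mathcal C_{t,i}$, the projection in (3) satisfies

$$\|x_{t,i}-x_{t-m_i,i}\|^2\le\|x_{t-m_i,i}-\vartheta\|^2-\|x_{t,i}-\vartheta\|^2 .$$

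Telescoping within each residue class modulo $m_i$ gives

$$\sum_{t=1}^T\|x_{t,i}-x_{t-m_i,i}\|^2\le m_iF_J^2B^2.\tag{12}$$

Each summand is also at most $B^2$.

### B.1 The tolerances are rarely too small

Say that round $t$ has a *miss* at level $n$ if, for some $i\ge1$, either $t>T-m_i$ or $g_{t,i}>\tau_{t,i}$.

**Lemma 4.** At most $O(\iota^3dn)$ rounds have a miss at level $n$.

*Proof.* Fix $i\ge1$. If $i$ is inactive at round $t+m_i$, then $g_{t,i}=0\le\tau_{t,i}$.

Otherwise, (2) and the crude bounds $\hat r_j,\ q_j,\ \|b_j\|_{U^{-1}}\le T$ give

$$200\iota/\sqrt n\le\beta_{t+m_i,i}\le600\iota^2T^2.$$

All positive values of $g_{t,i}$ thus lie in $[1/T,\ B+1200\iota^2T^2]$. This range is covered by $O(\iota)$ intervals of the form $[y,2y)$.

Consider the rounds with $g_{t,i}\in[y,2y)$. If such a round $t$ is preceded by at least $Q+m_i$ others, then at least $Q$ of them are no later than $t-m_i$. Hence $\tau_{t,i}\ge2y>g_{t,i}$.

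Index $i$ therefore causes at most $m_i+O(\iota)(Q+m_i)=O(\iota^2dn)$ misses. Summing over $i$ proves the lemma. ∎

### B.2 One elimination step

For a given level and index $i$, write $t'=t$ if $i=0$ and $t'=t+m_i$ if $i\ge1$.

**Lemma 5.** Suppose round $t$ performs the elimination for level $n$ and index $i$, has no miss at level $n$, and has $a_t^*\in\mathcal S$ beforehand. Then $a_t^*$ survives. If $i$ is active at round $t'$, every survivor $a$ also satisfies $\langle\theta^*,a_t^*-a\rangle\le4\tau_{t,i}/F_J$.

*Proof.* If $i$ is inactive at $t'$, then $x_{t,i}=0$ and nothing is removed.

Assume $i$ is active at $t'$. The round did not stop at level $n$, so $\|a\|_{V_{t-1}^{-1}}\le1/\sqrt n$ for all $a\in\mathcal S$. Both $x_{t',i}$ and $\vartheta$ lie in $\mathcal C_{t',i}$.

For $i=0$, this ellipsoid uses the matrix $V_{t-n}$. Lemma 1 gives

$$|\langle x_{t,0}-\vartheta,a\rangle|\le2\beta_{t,0}\sqrt{e/n}\le\tau_{t,0}.$$

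For $i\ge1$, it uses $V_t\succeq V_{t-1}$. Since $\|a\|\le1$ and there is no miss,

$$|\langle x_{t,i}-\vartheta,a\rangle|\le\|x_{t,i}-x_{t',i}\|+2\beta_{t',i}/\sqrt n=g_{t,i}\le\tau_{t,i}.$$

In both cases all scores are accurate to within $\tau_{t,i}$. The action $a_t^*$ maximizes $\langle\vartheta,\cdot\rangle$, so it survives. Every survivor satisfies $\langle\vartheta,a_t^*-a\rangle\le4\tau_{t,i}$. Dividing by $F_J>0$ completes the proof. ∎

### B.3 Few rounds have a large gap

**Lemma 6.** There is an absolute constant $C\ge1$ such that, for every level $n$, at most $O(\iota^3dn)$ rounds have $\Delta_t>\varepsilon_n$, where $\varepsilon_n=C\iota^2\mathcal R/(dn)$.

*Proof.* If $dn\le\mathcal R$, then $\varepsilon_n\ge1$ and there is nothing to prove. Assume $dn>\mathcal R$. Then $T_{m_j}\ge dn>\mathcal R$ for every $j$.

*Step 1: choosing the index.* At $m=m_J\ge dn$, the first two terms in (1) both exceed $\mathcal R$. The third must then satisfy $d\sqrt{m_J/F_J}\le\mathcal R$. Let $i$ be the smallest index such that

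$$d\sqrt{m_j/F_j}\le\mathcal R\qquad\text{for all }j\ge i.\tag{13}$$

If $i\ge1$, then at $m=m_{i-1}$ the first and third terms in (1) exceed $\mathcal R$. The second is therefore at most $\mathcal R$, which implies $B\sqrt{m_{i-1}dn}\le\mathcal R$. As $N\ge dn$,

$$B\sqrt{m_i/N}\le\sqrt2\,\mathcal R/(dn).\tag{14}$$

For $j\ge i$, (13) and $\mathcal R<dm_j$ give $m_jF_j>1$, and hence $1/F_j\le\sqrt{m_j/F_j}\le\mathcal R/d$. By Lemma 3(a), and since $\beta_{s,i}=0$ when $i$ is inactive,

$$\beta_{s,i}/\sqrt n\le F_J\cdot O\big(\iota^2\mathcal R/(dn)\big)\qquad\text{for every regular round }s.\tag{15}$$

*Step 2: bounding the tolerance.* We claim that

$$\tau_{t,i}\le F_J\cdot O\big(\iota^2\mathcal R/(dn)\big)\qquad\text{whenever }t'\text{ is regular}.\tag{16}$$

For $i=0$ this is (15). Let $i\ge1$. By (12), fewer than $N$ rounds $s$ satisfy $\|x_{s+m_i,i}-x_{s,i}\|>F_JB\sqrt{m_i/N}$. By Lemma 3, at most $\iota N$ rounds $s$ have $s+m_i$ irregular. Together these are fewer than $Q$ rounds. For every other $s$, (14) and (15) give $g_{s,i}\le F_J\cdot O(\iota^2\mathcal R/(dn))$. The $Q$-th largest value obeys the same bound, which proves (16).

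*Step 3: the exceptional rounds.* Call round $t$ exceptional if it stops at a level at most $n$, has a miss at a level at most $n$, or has $t'$ irregular at level $n$.

A round that stops at level $n'$ has $\kappa_t=1/n'$ at that level. By Lemma 1 there are at most $2d\iota n'$ such rounds. Summing over the dyadic levels $n'\le n$ and using Lemmas 3 and 4, we find $O(\iota^3dn)$ exceptional rounds.

*Step 4: the other rounds.* Let $t$ be a round that is not exceptional. By Lemma 5 and induction, $a_t^*$ survives all eliminations through level $n$.

If $i$ is active at $t'$, then $A_t$ is a survivor of the elimination for $(n,i)$. Lemma 5 and (16) give $\Delta_t=O(\iota^2\mathcal R/(dn))$.

If $i$ is inactive at $t'$, we use $\|a_t^*\|^2_{V_{t-1}^{-1}}\le1/n$ and $\|\theta^*\|^2_{V_{t-1}}\le\lambda B^2+S_{t-1}\le1+S_{t'-1}$. Lemma 3(b), $m_i\ge n$ and (13) give

$$\Delta_t\le\langle\theta^*,a_t^*\rangle\le\sqrt{\frac{456\iota}{nF_i}}\le\frac{\sqrt{456\iota}}n\sqrt{\frac{m_i}{F_i}}\le\frac{\sqrt{456\iota}\;\mathcal R}{dn}.$$

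In both cases $\Delta_t\le\varepsilon_n$ for a large enough $C$. ∎

### B.4 Summing over the levels

Since $\mathcal R\ge d$, we have $\Delta_t\le1\le\varepsilon_1$ for all $t$. Group the rounds by the interval $(\varepsilon_{2n},\varepsilon_n]$ that contains $\Delta_t$. This gives

$$\mathrm{Reg}(T)\le\sum_{\text{levels }n<\bar n}\varepsilon_n\cdot\#\{t:\Delta_t>\varepsilon_{2n}\}+T\varepsilon_{\bar n}.$$

By Lemma 6 each summand is $O(\iota^5\mathcal R)$, and there are at most $\iota$ summands. The last term is $O(\iota^2\mathcal R)$ because $T<4d\bar n$. This proves Theorem 1. ∎

## C Proof of Theorem 2

Within each phase we use the standard hypercube argument (see Lattimore and Szepesvári, 2020, Chapter 24). Let $m$ attain the maximum in (1), and put

$$P=\min\{d-1,\lfloor T/m\rfloor\},\qquad k=\Big\lfloor\frac{d-1}P\Big\rfloor,\qquad\Delta=\min\Big\{\frac14,\ \frac B{2\sqrt P},\ \frac k{7\sqrt{mF(m)}}\Big\}.$$

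Then $Pm\ge T_m/2$ and $Pk\ge d/4$. Choose orthonormal vectors $e_0$ and $e_{p,l}$ for $p\in[P]$ and $l\in[k]$.

**Instances.** Phase $p$ consists of rounds $(p-1)m+1,\dots,pm$. Its actions are

$$a_p(z)=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt k}\sum_{l}z_le_{p,l}\Big),\qquad z\in\{\pm1\}^k.$$

After phase $P$, the only action is $e_0/\sqrt2$. For $\sigma\in\{\pm1\}^{P\times k}$, let

$$\theta_\sigma=\frac{e_0}{\sqrt2}+\Delta\sqrt{\frac2k}\sum_{p,l}\sigma_{p,l}e_{p,l}.$$

These instances are valid, since $\|\theta_\sigma\|^2=\frac12+2P\Delta^2\le B^2$ and

$$\langle\theta_\sigma,a_p(z)\rangle=\frac12+\frac\Delta k\sum_lz_l\sigma_{p,l}\in\Big[\frac14,\frac34\Big].$$

Each coordinate with $z_l\ne\sigma_{p,l}$ contributes $2\Delta/k$ to the regret of the round.

**Information.** Take two sign arrays that differ only at $(p,l)$. Their reward distributions agree outside phase $p$. Within that phase, the Bernoulli means of any action differ by $2\Delta/k$. Their KL divergence is therefore at most $(2\Delta/k)^2/(3/16)\le22\Delta^2/k^2$.

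Consider the learner's history through its last action in phase $p$. Condition on all delays, whose law does not depend on $\sigma$, and apply the chain rule to the rewards in order of arrival. Actions taken before $X_s$ arrives do not depend on $X_s$. So on arrival, $X_s$ is conditionally Bernoulli with mean $\langle\theta_\sigma,A_s\rangle$.

In expectation, at most $mF(m)$ rewards from phase $p$ arrive in time. The KL divergence between the two histories is thus at most $22\,mF(m)\Delta^2/k^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

**Regret.** Draw $\sigma$ uniformly. In every round of phase $p$, each coordinate $z_l$ is then wrong with probability at least $1/4$. Some $\sigma$ therefore has

$$\mathbb E[\mathrm{Reg}(T)]\ge\frac{Pm\Delta}2\ge\frac12\min\Big\{\frac{T_m}8,\ \frac{B\sqrt{mT_m}}{2\sqrt2},\ \frac d{28}\sqrt{\frac m{F(m)}}\Big\}\ge\frac{\mathcal R}{56}.\qquad∎$$

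## D Calculations for Table 2

For $B=1$ we have $\mathcal R=\max_{m\le T}\min\{\sqrt{mT},\,m\sqrt d,\,d\sqrt{m/F(m)}\}$. The choice $m=T$ contributes $\min\{T,d\sqrt{T/F(T)}\}$.

*Lost conversions.* Here $F\equiv q$. All three terms increase with $m$, so $m=T$ attains the maximum.

*Constant delay.* For $m<M\le T/d$ we have $F(m)=0$, and the minimum equals $m\sqrt d$. For $m\ge M$ it is at most $d\sqrt T$. The choices $m=M-1$ (when $M\ge2$) and $m=T$ give the matching lower bound.

*Geometric delay.* We have $\frac12\min\{1,m/M\}\le F(m)\le\min\{1,m/M\}$. The third term is therefore within a factor $\sqrt2$ of $d\sqrt{\max\{m,M\}}$, and $m=T$ attains the maximum up to that factor.

*Two speeds.* The third term is at most $d\sqrt{M/q}$ for $m<M$ and at most $d\sqrt T$ for $m\ge M$. At $m=M-1$, the assumption $qM\ge d^2$ gives $d\sqrt{m/q}\le\sqrt2\,m$, while the other two terms are at least $m$. This choice contributes $\Omega(d\sqrt{M/q})$, and $m=T$ contributes $d\sqrt T$.

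## E Concentration Bound

**Lemma 7.** Let $T\ge2$ and $\iota\ge2$. Let $z_s$ and $\zeta_s$ be adapted Euclidean vectors with $z_0=0$ and $\|z_s\|\le\|z_{s-1}+\zeta_s\|$. Suppose that

$$\mathbb E[\zeta_s\mid\mathcal F_{s-1}]=0,\qquad\|\zeta_s\|\le\varrho,\qquad\mathbb E[\|\zeta_s\|^2\mid\mathcal F_{s-1}]\le\sigma_s^2\le\varrho^2,$$

where $\varrho>0$ is a constant and $\sigma_s$ is $\mathcal F_{s-1}$-measurable. Fix $v\le T$ and put $\Sigma=\sum_{s\le v}\sigma_s^2$. With probability at least $1-2Te^{-\iota}$,

$$\|z_v\|\le5\sqrt{\iota\Sigma}+\varrho\iota .$$

*Proof.* Let $f(x)=\cosh\|x\|$. The eigenvalues of its Hessian are $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, and both are at most $f(x)$. Also $\cosh(r+1)\le e\cosh r$. For $\|y\|\le1$, Taylor's theorem therefore gives

$$f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+2f(x)\|y\|^2.$$

Hence, for each $h\in(0,1/\varrho]$, the process $f(hz_s)\exp(-2h^2\sum_{u\le s}\sigma_u^2)$ is a supermartingale starting at $1$. By Markov's inequality and $\cosh r\ge e^r/2$, with probability at least $1-2e^{-\iota}$,

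$$\|z_v\|\le2h\Sigma+\iota/h .$$

Take a union bound over $h=2^{-l}/\varrho$ for $l=0,\dots,\lceil\log_2T\rceil$. This grid has at most $T$ points.

Let $h^*=\sqrt{\iota/(2\Sigma)}$, which is at least $1/(\varrho\sqrt T)$. If $h^*\ge1/\varrho$, the choice $h=1/\varrho$ gives the bound $\sqrt{2\iota\Sigma}+\varrho\iota$. Otherwise some grid point lies in $[h^*/2,h^*]$, and it gives $3\sqrt{2\iota\Sigma}\le5\sqrt{\iota\Sigma}$. ∎
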